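# The One-Bit Limit of the Descent Theory for Straight-Through Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with quantized activations are trained by replacing the derivative of the activation with a surrogate, the straight-through estimator (STE). Yin et al. (2019a) justified this for a two-linear-layer network with binary activation and Gaussian inputs: the vanilla and clipped ReLU surrogates both decrease the population loss monotonically. *Does this justification survive a second bit?* We prove that it does not. In the same model with $b\ge2$ bits, no STE in a class containing the usual choices gives a descent method. With the vanilla ReLU, initializations arbitrarily close to the zero-loss minimizer can send the filter to infinity, and the loss then converges to that of the best one-bit network. With the clipped ReLU, we find a sharp threshold for large $b$: the minimizer loses stability when the clipping level passes $\sqrt{2(b+1)\ln 2}$ standard deviations. Finally, every fixed STE has unstable zero-loss minimizers at all large bit-widths, whereas an STE adapted to the bit-width makes every such minimizer locally attracting.

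## 1 Introduction

Storing activations in a few bits makes inference much cheaper. It also turns the activation into a staircase, through which the chain rule passes no information. The common remedy is to differentiate a different function in the backward pass. Its derivative is the straight-through estimator (Bengio et al., 2013), and the resulting search direction is called the coarse gradient.

Yin et al. (2019a) analyzed this method for a convolutional network with two trainable layers, Gaussian inputs, and labels from a teacher of the same form. They assumed small learning rates and a filter bounded away from zero. They showed that the vanilla and clipped ReLU STEs then give monotone descent to a critical point, and to a global minimizer from suitable initializations. The identity STE can fail near spurious minimizers.

These theorems concern one-bit activations, while the accompanying experiments use two and four bits. We determine how much of the theory extends.

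### 1.1 Related Works

Cai et al. (2017) observed that the vanilla ReLU STE can destabilize training, and attributed this to a mismatch with the staircase on large inputs. Yin et al. (2019a) saw the same on a 2-bit ResNet and suggested that a good surrogate should agree with the staircase at its extremes. Gongyo & Ishikawa (2022) argued for the clipped ReLU on grounds of scale symmetry. The idea that the tail of the surrogate matters is due to these works.

Later analyses of the teacher model add quantized weights (Long et al., 2023) and finite samples (Jeong et al., 2025), but keep the binary activation. Positive results for several bits concern other settings. Long et al. (2021) treat the hinge loss with a fixed second layer. Eamaz (2027) treats wide networks whose activations and outputs are rounded on an unbounded grid. Ichikawa et al. (2025) study bit-width and range in high-dimensional linear regression.

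On the negative side, Gygax & Zenke (2024) show that a surrogate gradient can have the wrong sign. Eamaz (2026) gives a three-point data set on which the identity STE increases the loss of a wide binary network. Our examples need no special data. They occur next to the global minimizer of a realizable Gaussian problem, and they apply to the surrogates that the one-bit theory approves.

### 1.2 Main Contributions

A binary activation does not see the length of the filter, so the radial part of the coarse gradient does not affect the loss to first order. With two or more bits the length must be learned, and it competes with the scale of the second layer. We analyze this competition and obtain four results.

1. *Descent is lost for every STE.* A loss of $\varepsilon$ can rise to order $\sqrt\varepsilon$, however small the learning rate.
2. *The vanilla ReLU STE can erase all bits but one.* We follow the iterates from the vicinity of the teacher to infinity and compute the limiting loss.
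3. *The clipped ReLU STE is locally convergent up to a sharp clipping threshold.*
4. *No single STE is stable at all bit-widths.* At each given bit-width, however, some STE is stable for all teachers.

To our knowledge, these are the first results on the stability of the global minimizer in this model with more than one bit. The linear Lyapunov functions and trapping regions that we use are standard tools for positive and monotone systems (Berman & Plemmons, 1994; Smith, 1995).

**Organization.** Section 2 reduces the algorithm to a few scalar recursions and gives a stability criterion. Section 3 states the main results and the lemmas behind them. All proofs are in the appendix.

**Notations.** $X$ is a standard normal variable with density $\phi$ and tail $Q(y)=\mathbb P(X>y)$, and $\phi_0=\phi(0)$. We write $x_+=\max\{x,0\}$ and $\mathrm{clip}(x)=\min\{x_+,1\}$. For $\lambda\ge0$,
$$\langle F,G\rangle_\lambda=\mathrm{Cov}(F,G)+\lambda\,\mathbb EF\,\mathbb EG,\qquad \|F\|_\lambda^2=\langle F,F\rangle_\lambda .$$
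A random variable $F(X)$ is identified with the function $F$, and $F(y+)$ is its right limit at $y$. A superscript $+$ marks the next iterate. The positive constants $c,C$ may change between lines and never depend on the learning rate.

## 2 Learning Two-Linear-Layer CNN with Multi-Bit Activation

Let $K=2^b-1$ and $x_k=k/K$. We use the quantized ReLU of Yin et al. (2019b), scaled to saturate at one:
$$\sigma(x)=\frac1K\sum_{k=0}^{K-1}1_{\{x>x_k\}},\qquad \mathrm{clip}\le\sigma\le\mathrm{clip}+\frac1K .$$
The input $Z\in\mathbb R^{m\times n}$ has independent standard normal entries. For a teacher $(v^*,w^*)$ with both vectors nonzero, the population loss is
$$f(v,w)=\tfrac12\,\mathbb E\,\mathcal R^2,\qquad \mathcal R=v^\top\sigma(Zw)-(v^*)^\top\sigma(Zw^*).$$
The case $b=1$ is the model of Yin et al. (2019a), which builds on Du et al. (2018). **From now on $b\ge2$.** Put $s=\|w^*\|$ and $\tau=1/s$. Thus $\tau$ is the clipping level, measured in standard deviations of the teacher's pre-activation.

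The teacher is the only zero of $f$. Indeed, if $f=0$, independence of the rows makes $v_i\sigma(z^\top w)-v_i^*\sigma(z^\top w^*)$ a.e. constant in $z$ for each $i$. Comparing the hyperplanes on which the two terms jump gives $w=w^*$, and then $v=v^*$.

### 2.1 Back-propagation and Coarse Gradient Descent

In this paper an **STE** is a function $\psi:\mathbb R\to[0,\infty)$ of bounded variation with $\psi(0+)>0$. Examples are the derivatives of the identity, the sigmoid, the hard tanh, the vanilla ReLU ($\psi=1_{(0,\infty)}$) and the clipped ReLU ($\psi=1_{(0,1)}$). Coarse gradient descent with learning rate $\eta$ is
$$v^+=v-\eta\,\mathbb E[\sigma(Zw)\mathcal R],\qquad w^+=w-\eta g,\qquad g=\mathbb E\big[Z^\top(\psi(Zw)\odot v)\,\mathcal R\big], \tag{1}$$
where $\odot$ is the entrywise product. By dominated convergence, this map and $f$ are continuous wherever $w\ne0$.

We call the teacher **attracting** if there are $c,C,\eta_0>0$ and a neighborhood of it such that, for all $\eta\le\eta_0$ and all initializations in that neighborhood,
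$$\|(v^t,w^t)-(v^*,w^*)\|\le C(1-c\eta)^t\,\|(v^0,w^0)-(v^*,w^*)\|.$$
We call it **unstable** if there are $\varepsilon_0,\eta_0>0$ such that, for each $\eta\le\eta_0$, every neighborhood of it contains a nonempty open set of initializations with $\sup_t f(v^t,w^t)>\varepsilon_0$.

### 2.2 Preliminaries

Let $\Pi_m=\mathbf 1\mathbf 1^\top/m$ and $\Pi_0=I-\Pi_m$. For $\lambda\in\{0,m\}$ put $p_\lambda=\|\Pi_\lambda v^*\|^2$, and let $\Lambda=\{\lambda:p_\lambda>0\}$. Write
$$v=\sum_{\lambda\in\Lambda}\beta_\lambda\Pi_\lambda v^*+\zeta,$$
with $\zeta$ orthogonal to both $\Pi_0v^*$ and $\Pi_mv^*$. Let $r=\|w\|$, and let $\theta$ be the angle between $w$ and $w^*$. Let $Y=X\cos\theta+X'\sin\theta$, where $X'$ is an independent copy of $X$. Define
$$S_r=\sigma(rX),\qquad S_\infty=1_{\{X>0\}},\qquad H_r=X\psi(rX),$$
$$A_\lambda(r)=\|S_r\|_\lambda^2,\qquad B_\lambda(r,\theta)=\langle S_r,\sigma(sY)\rangle_\lambda,$$
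$$P_\lambda(r)=\langle H_r,S_r\rangle_\lambda,\qquad R_\lambda(r,\theta)=\langle H_r,\sigma(sY)\rangle_\lambda .$$
An omitted $\theta$ means $\theta=0$, and an omitted $r$ means $r=s$.

**Lemma 1.** *For $w\neq0$,*
$$2f=\sum_{\lambda\in\Lambda}p_\lambda\|\beta_\lambda S_r-\sigma(sY)\|_\lambda^2+\sum_{\lambda\in\{0,m\}}A_\lambda(r)\|\Pi_\lambda\zeta\|^2, \tag{2}$$
$$\beta_\lambda^+=(1-\eta A_\lambda(r))\beta_\lambda+\eta B_\lambda(r,\theta),\qquad \Pi_\lambda\zeta^+=(1-\eta A_\lambda(r))\Pi_\lambda\zeta. \tag{3}$$
*Moreover, $g=g_1w/r-g_2\hat e$, where $\hat e$ is the unit vector along the component of $w^*$ orthogonal to $w$, and*
$$g_1=\sum_{\lambda\in\Lambda}p_\lambda\beta_\lambda\big(P_\lambda(r)\beta_\lambda-R_\lambda(r,\theta)\big)+\sum_{\lambda\in\{0,m\}}P_\lambda(r)\|\Pi_\lambda\zeta\|^2, \tag{4}$$
$$g_2=\frac{v^\top v^*\sin\theta}{K}\sum_{k=0}^{K-1}\phi(x_k/s)\,\mathbb E\,\psi\big(r(x_k\cos\theta/s+X\sin\theta)\big). \tag{5}$$
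*The term $g_2\hat e$ is zero if $\sin\theta=0$.*

In particular, if $r>\eta g_1$ and $0\le\eta g_2\le(r-\eta g_1)\theta$, then
$$r^+=\sqrt{(r-\eta g_1)^2+\eta^2g_2^2},\qquad \theta^+=\theta-\arctan\frac{\eta g_2}{r-\eta g_1}. \tag{6}$$
When $v^\top v^*>0$, no STE turns the filter in the wrong direction. All our obstructions come from its length.

To differentiate with respect to the length, define
$$L^{q}(F)=\frac1K\sum_{k=1}^{K-1}\frac{x_k}{q}\,\phi\Big(\frac{x_k}q\Big)F\Big(\frac{x_k}q+\Big).$$
A change of variables gives
$$\mathbb E[F\,(S_\rho-S_s)]=\int_s^\rho L^q(F)\,\frac{dq}q . \tag{7}$$
Write $L=L^s$ and $L_\lambda(F)=L(F)+(\lambda-1)L(1)\,\mathbb EF$. Set
$$M_\lambda=L_\lambda(S_s),\qquad N_\lambda=L_\lambda(H_s),\qquad \Gamma_\lambda=N_\lambda-\frac{|P_\lambda|M_\lambda}{A_\lambda},\qquad \Gamma=\sum_{\lambda\in\Lambda}p_\lambda\Gamma_\lambda .$$

**Lemma 2.** *Let $u_\lambda=1-\beta_\lambda$ and $d=r/s-1$. Near the teacher and for small $\eta$,*
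$$\begin{aligned}u_\lambda^+&=(1-\eta\tilde A_\lambda)u_\lambda+\eta\tilde M_\lambda d+O(\eta\theta),\\ s\,d^+&=s\,d+\eta\sum_{\lambda\in\Lambda}p_\lambda(\tilde P_\lambda u_\lambda-\tilde N_\lambda d)+O(\eta\theta+\eta\|\zeta\|),\end{aligned} \tag{8}$$
*and $\theta^+\le(1-c\eta)\theta$, $\|\zeta^+\|\le(1-c\eta)\|\zeta\|$. The coefficients with tildes are bounded functions of $(u,d)$.*

*As $(u,d)\to0$ with $d\ge0$, these coefficients tend to $A_\lambda,M_\lambda,P_\lambda,N_\lambda$. If $\psi$ is continuous at $x_1,\dots,x_{K-1}$, the same holds with $d<0$, except that $\tilde M_\lambda\to M_\lambda-L(1)/K$.*

Thus the iteration is not differentiable at the teacher. Its stability is still governed by one number.

**Proposition 1.** *(a) If $\Gamma>0$ and $\psi$ is continuous at $x_1,\dots,x_{K-1}$, the teacher is attracting.*

*(b) If $\Gamma<0$ and $P_\lambda>0$ for all $\lambda\in\Lambda$, the teacher is unstable.*

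## 3 Main Results

**Theorem 1 (No descent).** *Let $\psi$ be any STE. Suppose that $m=1$, or that $v^*$ is neither parallel nor orthogonal to $\mathbf 1$. There are $c,\eta_0>0$ such that, for every sufficiently small $\varepsilon>0$, some initialization with $f(v^0,w^0)=\varepsilon$ satisfies*
$$\sup_t f(v^t,w^t)\ge c\sqrt\varepsilon\qquad\text{for all }\eta\le\eta_0 .$$

**Theorem 2 (Collapse to one bit).** *Use the vanilla ReLU STE. Suppose that either*

1. *$s\ge1$ and $b\ge2$ is arbitrary, or*
2. *$s>0$ is arbitrary and $b\ge b_0(s,m)$.*

*For every $v^*\neq0$ there are $\eta_0>0$ and an open set $\Omega$, with the teacher in its closure, such that for every $\eta\le\eta_0$ and every initialization in $\Omega$,*
$$\|w^t\|\to\infty,\qquad f(v^t,w^t)\to\tfrac14\|v^*\|^2\,\mathrm{Var}\big(\sigma(sX)\mid X>0\big)>0 .$$
*The limit equals the least loss that a student with binary activation can attain on the same labels.*

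**Theorem 3 (Clipping threshold).** *Use the clipped ReLU STE.*

1. *Every teacher with $s\ge1$ is attracting, for every $b\ge2$.*
2. *For every $\varepsilon>0$ and all $b\ge b_0(\varepsilon,m)$, the teacher is*
$$\text{attracting if }\ \tau^2\le2\ln(2K)-\varepsilon,\qquad\text{unstable if }\ 2\ln(2K)+\varepsilon\le\tau^2\le K .$$

**Theorem 4 (The STE must depend on the bit-width).**

1. *Fix any STE $\psi$ and let $b\ge b_0(\psi,m)$. A teacher with $3\ln K\le\tau^2\le K$ is unstable whenever $\psi(0-)=0$, or $m=1$, or $\mathbf 1^\top v^*=0$. In particular, unstable teachers exist for every $\psi$ and $m$.*
2. *Fix $b$ and $m$, and let $\psi$ be the indicator of $\bigcup_{k=0}^{K-1}(x_k-h,x_k+h)$. If $0<h\le h_0(b,m)$, every teacher is attracting.*

**Remark 1.** For $s\ge1$, the two STEs that the one-bit theory treats alike behave in opposite ways. Extra bits do not repair the vanilla ReLU. At $s=1$, the limit in Theorem 2 is about $0.02\|v^*\|^2$ for $b=2$, and it tends to about $0.03\|v^*\|^2$ as $b\to\infty$.

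**Remark 2.** For large $b$, the unstable window $3\ln K\le\tau^2\le K$ contains the clipping level that minimizes the quantization error $\mathbb E(\tau\sigma(X/\tau)-X_+)^2$; compare Hui & Neuhoff (2001). Indeed, this error is $O(K^{-2}\ln K)$ at $\tau^2=4\ln K$. Below the window, clipping alone costs at least $Q(\tau+1)\ge K^{-3/2-o(1)}$. Above it, rounding alone costs at least $c/K$.

We now describe the lemmas that lead to these theorems.

### 3.1 Derivative of the Vanilla ReLU as STE

Here $H_r=X_+$, so $R_\lambda$ does not depend on $r$. A student whose filter is too long saturates early, and its second layer shrinks to compensate. It then falls short on large inputs, where $X_+$ puts most weight. The STE responds by lengthening the filter again.

To make this precise, let $\hat\beta_\lambda(r)=B_\lambda(r)/A_\lambda(r)$. By (3), this is the value toward which $\beta_\lambda$ moves when $\theta=0$. By (4), the filter grows if also $\zeta=0$ and $0<\beta_\lambda<R_\lambda/P_\lambda(r)$.

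**Lemma 3.** *Under the hypotheses of Theorem 2, for $\lambda\in\{0,m\}$,*
$$\hat\beta_\lambda(r)\,P_\lambda(\rho)<R_\lambda\qquad\text{whenever } s<\rho\le r\le\infty . \tag{9}$$

Allowing $\rho\ne r$ lets us show that the iterates cannot fall back below any length $\rho>s$. We do not need the second layer to equilibrate faster than the first.

### 3.2 Derivative of the Clipped ReLU as STE

The clipped ReLU ignores inputs beyond the clipping level. If these are frequent, the feedback changes sign.

**Lemma 4.** *For the clipped ReLU STE with $s\ge1$, we have $\Gamma_\lambda>0$ for all $\lambda\ge0$.*

### 3.3 A General Function as STE

When clipping is rare, lengthening $w$ and shrinking $v$ nearly cancel. What remains is a restoring effect from clipping and a destabilizing effect from rounding. The next lemma computes both.

**Lemma 5.** *Fix $\psi$ and $\lambda\ge0$. Put $\psi_\pm=\psi(0\pm)$ and $\nu=(\lambda-1)/(\pi+\lambda-1)$, and assume $\nu\psi_-\le0$. Let $K\to\infty$ and $\tau\to\infty$ with $\tau/K\to0$. Then eventually $P_\lambda>0$, and:*

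*(a) for the clipped ReLU STE,*
$$K\Gamma_\lambda=\phi_0\Big[(1+o(1))\,Ke^{-\tau^2/2}-\tfrac12+o(1)\Big];$$

*(b) for general $\psi$, if $Ke^{-\tau^2/2}\to0$, then*
$$K\Gamma_\lambda\to-\frac{\phi_0}2\Big(\psi_+-\frac\pi2\nu\psi_-\Big)<0 .$$

## 4 Concluding Remarks

Among uniform quantized ReLUs, the descent theorem of Yin et al. (2019a) holds only for one bit. Beyond one bit, local convergence survives for the clipped ReLU below a sharp threshold, and for all teachers if the STE resolves the individual steps of the staircase.

Our results concern population gradients and upward rounding. The bounds $b_0$ are not explicit, and the instabilities in Theorems 3 and 4 are local. The experiments of Yin et al. (2019a) normalize the pre-activations, which removes the dependence on the filter's length. Our theorems therefore limit their algorithm (1), but do not explain the instability seen in those experiments. Whether a similar mechanism acts across normalized layers remains open.

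## Appendix

### A. Additional Supporting Lemmas

**Lemma 6.** *For $\theta\le\pi/2$, uniformly in $r$,*
$$|B_\lambda(r,\theta)-B_\lambda(r)|+|R_\lambda(r,\theta)-R_\lambda(r)|\le C\theta .$$

**Proof of Lemma 6.** We have $|S_r|\le1$ and $|H_r|\le C|X|$. It therefore suffices to show that the integral of $1+|X|$ over the event that a given level $y$ separates $X$ from $Y$ is $O(\theta)$.

Write $X,Y=X_1\cos\frac\theta2\pm X_2\sin\frac\theta2$ with independent standard normal $X_1,X_2$. Given $X_2$, the event confines $X_1$ to an interval of length $2|X_2|\tan\frac\theta2$. Since $(1+|x|+|X_2|)\phi(x)\le C(1+|X_2|)$ for all $x$, integrating first over $X_1$ proves the claim. ∎

**Lemma 7.** *Let $\lambda\ge0$.*

*(a) $M_\lambda\ge L(1)/(2K)>0$. Hence $|M_\lambda-L(1)/K|\le M_\lambda$.*

*(b) For $0<r<\infty$, let $\bar S_r=\mathrm{clip}(rX)$ and $W_r=rX1_{\{0<rX<1\}}$. Then $\langle W_r,\bar S_r\rangle_\lambda>0$.*

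**Proof of Lemma 7.** Both quantities increase with $\lambda$, so take $\lambda=0$. If $0<y'\le y$ and $y+y'\le2$, then
$$\ln\frac y{y'}\ge\frac{2(y-y')}{y+y'}\ge\frac{y^2-y'^2}2 .$$
Hence
$$y\phi(y)\ge y'\phi(y')\qquad(0\le y'\le y,\ y+y'\le2). \tag{10}$$

(a) Let $\delta=\tau/K$. Let $\bar k$ be the mean of $k\in\{0,\dots,K-1\}$ under the weights $k\phi(k\delta)$, and let $\Sigma=\sum_{k=1}^{K-1}Q(k\delta)$. Since $\sigma(x_k+)=(k+1)/K$ and $K\,\mathbb ES_s=\frac12+\Sigma$,
$$M_0=\frac{L(1)}K\Big(\bar k+\frac12-\Sigma\Big).$$
We must show $\bar k\ge\Sigma$. Note that $\Sigma\le\min\{(K-1)/2,\ \phi_0/\delta\}$. If $\delta\ge\phi_0$, then $\bar k\ge1\ge\Sigma$.

Otherwise let $J=\min\{K-1,\lfloor2/\delta\rfloor\}$. Pairing $k$ with $J-k$ and using (10), the weighted mean over $k\le J$ is at least $J/2$. The remaining indices are larger, so
$$\bar k\ge J/2\ge\min\{(K-1)/2,\ 1/\delta-1/2\}\ge\Sigma .$$

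(b) By the same pairing, the mean $\bar y$ of $y$ under the weight $y\phi(y)$ on $(0,1/r)$ is at least $\min\{1/(2r),1\}$. Also $\mathbb E\bar S_r=r\int_0^{1/r}Q<\min\{1/2,r\phi_0\}$. Therefore
$$\mathbb E[W_r\bar S_r]/\mathbb EW_r=r\bar y>\mathbb E\bar S_r .\qquad ∎$$

### B. Main Proofs

**Proof of Lemma 1.** Independence of the rows $Z_i$ gives, for vectors $a,a'$ and functions $F,G$,
$$\mathbb E\Big[\sum_i a_iF(Z_i)\sum_j a'_jG(Z_j)\Big]=\sum_{\lambda\in\{0,m\}}a^\top\Pi_\lambda a'\,\langle F,G\rangle_\lambda .$$
For a row $z$, take $X=z^\top w/r$ and $X'=z^\top\hat e$. The identity yields (2) and (3), and it yields (4) for $g_1=g^\top w/r$. Components of $g$ orthogonal to both $w$ and $w^*$ vanish by independence.

The function $X'\psi(rX)$ has mean zero and is uncorrelated with $S_r$. Hence
$$g_2=v^\top v^*\,\mathbb E[X'\psi(rX)\sigma(sY)].$$
For $0<\theta<\pi$, integrating over $X'$ gives
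$$\begin{aligned}\mathbb E[X'\psi(rX)1_{\{Y>y\}}]&=\int\psi(rx)\,\phi(x)\,\phi\Big(\frac{y-x\cos\theta}{\sin\theta}\Big)dx\\&=\phi(y)\int\psi(rx)\,\phi\Big(\frac{x-y\cos\theta}{\sin\theta}\Big)dx .\end{aligned}$$
Changing variables and averaging over $y=x_k/s$ proves (5). ∎

**Proof of Lemma 2.** Near the teacher, $v^\top v^*\ge c$. All terms in (5) are nonnegative and bounded, and the expectation in the term $k=0$ is at least $\psi(0+)/4$. Thus $c\theta\le g_2\le C\theta$. Now (3) and (6) give the two contractions, together with $r^+=r-\eta g_1+O(\eta^2\theta^2)$.

By Lemma 6, (8) follows from (3) and (4) with
$$\tilde A_\lambda=A_\lambda(r),\quad \tilde P_\lambda=\beta_\lambda P_\lambda(r),\quad \tilde M_\lambda=\frac{\langle S_r,S_r-S_s\rangle_\lambda}{d},\quad \tilde N_\lambda=\beta_\lambda\frac{\langle H_r,S_r-S_s\rangle_\lambda}{d}.$$
At $d=0$ we use the limits from the right.

For small $d$, the difference $S_r-S_s$ equals $\mathrm{sign}(d)/K$ between $x_k/r$ and $x_k/s$, for $1\le k<K$, and is zero elsewhere. The $k$th interval has probability $(x_k/s)\phi(x_k/s)|d|+O(d^2)$. If $d>0$, then on this interval $S_r=x_{k+1}$ and $H_r\to(x_k/s)\psi(x_k+)$. If $d<0$, then $S_r=x_k$ and $H_r\to(x_k/s)\psi(x_k-)$. This proves boundedness and the stated limits. ∎

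**Proof of Proposition 1.** All sums run over $\Lambda$. Put $N=\sum p_\lambda N_\lambda$.

(a) Since $\Gamma>0$, we can choose $\omega_\lambda>p_\lambda|P_\lambda|/A_\lambda$ with $\sum\omega_\lambda M_\lambda<N$. Let $V=s|d|+\sum\omega_\lambda|u_\lambda|$. For small $\eta$, Lemmas 2 and 7(a) give
$$V^+\le V-\eta\Big[\Big(N-\sum\omega_\lambda M_\lambda\Big)|d|+\sum(\omega_\lambda A_\lambda-p_\lambda|P_\lambda|)|u_\lambda|-o(V)\Big]+C\eta(\theta+\|\zeta\|).$$
Near the teacher the bracket is at least $cV$. Both $\theta$ and $\|\zeta\|$ contract. For a large constant $C'$, the function $V+C'(\theta+\|\zeta\|)$ therefore shrinks by a factor $1-c\eta$ at each step, and its small sublevel sets are invariant. This function is comparable to the distance from the teacher, which proves (a).

(b) Since $\Gamma<0$, we can choose $0<\omega_\lambda<p_\lambda P_\lambda/A_\lambda$ with $\sum\omega_\lambda M_\lambda>N$. Consider the states with $\theta=0$, $\zeta=0$, $d\ge0$ and $u_\lambda\ge0$, and let $V=sd+\sum\omega_\lambda u_\lambda$.

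On these states (8) has no error terms. If $V\le\varepsilon$, with $\varepsilon$ and $\eta$ small, (8) expresses $(u^+,d^+)$ through $(u,d)$ with nonnegative coefficients. The next state is then of the same kind, and
$$V^+=V+\eta\Big[\Big(\sum\omega_\lambda M_\lambda-N\Big)d+\sum(p_\lambda P_\lambda-\omega_\lambda A_\lambda)u_\lambda+o(V)\Big].$$
Hence $(1+c\eta)V\le V^+\le2V$.

Every such trajectory with $0<V^0<\varepsilon$ reaches the compact set $\{\varepsilon\le V\le2\varepsilon\}$. This set excludes the teacher, so $f\ge2\varepsilon_0$ on it for some $\varepsilon_0>0$ independent of $\eta$. By continuity of finitely many steps, all nearby initializations reach a loss above $\varepsilon_0$. ∎

**Proof of Lemma 3.** We drop the subscript $\lambda$ where no confusion can arise. The numbers $A(r),B(r),P(r)$ are positive, since they pair nonnegative, nondecreasing, nonconstant functions of $X$.

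*Step 1: a sufficient condition.* Fix $r\in(s,\infty]$. Put $\gamma=\phi_0/\mathbb ES_r$ and $U=X_+-\gamma S_r$, so that $\mathbb EU=0$. We claim that (9) holds for this $r$ and all $\rho\in(s,r]$ if
$$\gamma r>1,\qquad L^q(U)<0,\qquad L^q(S_r-\mathbb ES_r)>0\qquad\text{for all }q\in(s,r). \tag{11}$$

For $y>0$ we have $U(y)\le\bar U(y):=y-\gamma\,\mathrm{clip}(ry)$. When $\gamma r>1$, the function $\bar U$ is negative on $(0,\gamma)$ and positive beyond $\gamma$. In particular $U\le0$ wherever $S_r<1$. Thus $\mathbb E[US_r]=-\mathbb E[U(1-S_r)]\ge0$, and
$$P(r)=\gamma A(r)+\mathbb E[US_r]\ge\gamma A(r).$$

By (7) and the third condition in (11), $\langle S_r,S_\rho-S_s\rangle_\lambda$ is positive and increasing in $\rho\in(s,r]$. Its value at $\rho=r$ is $A(r)-B(r)$, so $\hat\beta(r)<1$. By (7) and the second condition,
$$\begin{aligned}P(\rho)-R&=\mathbb E[U(S_\rho-S_s)]+\gamma\langle S_r,S_\rho-S_s\rangle_\lambda\\&<\gamma\,(A(r)-B(r))\le P(r)\,(1-\hat\beta(r)).\end{aligned}$$
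If $P(\rho)\ge P(r)$, this gives (9). In particular $\hat\beta(r)P(r)<R$, which gives (9) when $P(\rho)<P(r)$ as well.

*Step 2: the case $s\ge1$.* We verify (11), noting that $q>1$. Let $T=x_{K-1}\ge2/3$. Convexity of $Q$ on $[0,\infty)$ gives
$$\mathbb ES_r\le\tfrac14+\tfrac12Q(T/r),\qquad \gamma\ge\frac{2\phi_0}{\frac12+Q(T/r)}\ge2\phi_0>0.797 . \tag{12}$$
The function $\frac14+\frac12Q(\frac2{3r})$ is below $0.38<\phi_0$ at $r=1$, and its derivative is at most $\phi_0/3$ for $r\ge1$. Hence $\mathbb ES_r<\phi_0r$, which is the first condition.

The weights in $L^q$ increase with $k$, because $y\phi(y)$ increases on $[0,1]$. At the $k$th point $S_r\ge x_{k+1}$. The weighted mean of $S_r$ therefore exceeds $\frac12\ge\mathbb ES_r$, which is the third condition.

The second condition is immediate if $\gamma>T$, since all the points $x_k/q$ then lie in $(0,\gamma)$. By (12), this covers $K=3$. It also covers $K\ge7$ with $1/r\ge0.7$, because then $Q(T/r)\le Q(0.6)<0.28$ and $\gamma>1$.

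Now let $K\ge7$ and $1/r<0.7$. The sign pattern of $\bar U$ gives $\phi(y)\bar U(y)\le\phi(\gamma)\bar U(y)$. Concavity of clip on $[0,\infty)$ gives $\bar U(y/q)\le\bar U(y)/q$. It therefore suffices to show that $\sum_{k=1}^{K-1}x_k\bar U(x_k)<0$. We have
$$\sum x_k=\frac{K-1}2,\qquad \sum x_k^2<\frac23\sum x_k,\qquad \sum x_k(1-rx_k)_+\le\frac Kr\cdot\frac1{4r}.$$
Consequently,
$$\frac{\sum x_k\bar U(x_k)}{\sum x_k}<\frac23-\gamma\Big(1-\frac7{12r^2}\Big).$$
If $1/r\le0.5$, the subtracted term exceeds $0.79\cdot0.85>2/3$. If $0.5<1/r<0.7$, then $Q(T/r)\le Q(3/7)<0.335$ and $\gamma>0.95$, so the term exceeds $0.95\cdot0.71>2/3$. This proves (11).

*Step 3: the limit $K=\infty$.* In this step $s$ is arbitrary and $\sigma$ is replaced by clip, with $\bar S_\infty=S_\infty$. We prove
$$\hat\beta(r)P(\rho)<R\qquad\text{for } s\le\rho\le r\le\infty,\ r>s. \tag{13}$$
Fix $r>s$ and let $I=1_{\{X>1/r\}}$. Write $F^\perp$ for the component of $F$ orthogonal to $\bar S_r$ under $\langle\cdot,\cdot\rangle_\lambda$. Up to multiples of $\bar S_r$, the functions $X_+$ and $\bar S_s$ equal
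$$G_1=(X-1/r)_+\qquad\text{and}\qquad G_2=s\,(\min\{X,1/s\}-1/r)_+ .$$
Let $\alpha_i=\mathbb E[G_i\mid X>1/r]>0$ and $G_i'=G_i-\alpha_iI$. Each $G_i'$ has mean zero and is orthogonal to $I$ and $\bar S_r$. Therefore
$$R-\hat\beta(r)P(r)=\langle G_1^\perp,G_2^\perp\rangle_\lambda=\alpha_1\alpha_2\|I^\perp\|_\lambda^2+\mathbb E[G_1'G_2']>0 .$$
The last expectation is positive because $G_1$ and $G_2$ are nondecreasing and nonconstant on $\{X>1/r\}$. This proves (13) for $\rho=r$.

For finite $r$ we have $r\,\partial_r\bar S_r=W_r=\bar S_r-I$ almost everywhere. Thus $W_r^\perp=-I^\perp$, and by Lemma 7(b),
$$\begin{aligned}rA(r)\hat\beta'(r)&=\langle W_r,\bar S_s\rangle_\lambda-2\hat\beta(r)\langle W_r,\bar S_r\rangle_\lambda\\&=-\hat\beta(r)\langle W_r,\bar S_r\rangle_\lambda-\alpha_2\|I^\perp\|_\lambda^2<0 .\end{aligned}$$
Hence $\hat\beta(r)P(\rho)<\hat\beta(\rho)P(\rho)\le R$ for $s\le\rho<r$. This completes (13).

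*Step 4: arbitrary $s$ and large $K$.* As $K\to\infty$ and $q,r\to s$ jointly,
$$\gamma s\to\frac{\mathbb E(sX)_+}{\mathbb E\,\mathrm{clip}(sX)}>1,\qquad L^q(S_r-\mathbb ES_r)\to\langle W_s,\bar S_s\rangle_0>0 .$$
If $\gamma s>1$, then $\gamma r>1$ and every $x_k/q$ lies in $(0,\gamma)$, so $L^q(U)<0$. Thus there is $\varepsilon>0$ such that (11) holds for $s<r\le s+\varepsilon$ and all large $K$.

The remaining set $\{s\le\rho\le r\le\infty,\ r\ge s+\varepsilon\}$ is compact. Since $|\sigma-\mathrm{clip}|\le1/K$, the function $RA(r)-P(\rho)B(r)$ converges uniformly on it as $K\to\infty$. The limit is continuous, and it is positive by (13). So (9) holds there too for large $K$. ∎

**Proof of Lemma 4.** Write $S=S_s$ and $H=H_s=X1_{\{0<X<\tau\}}$, where $\tau\le1$. Since $y\phi(y)$ increases on $(0,\tau)$ and $S\ge sX$ there, we have $\mathbb E[HS]/\mathbb EH\ge\frac12>\mathbb ES$. Hence $P_\lambda>0$.

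Put $\gamma=\mathbb EH/\mathbb ES$ and $U=H-\gamma S$, which has mean zero. Then $N_\lambda=L(U)+\gamma M_\lambda$ and $P_\lambda=\mathbb E[US]+\gamma A_\lambda$, so
$$\Gamma_\lambda=L(U)-\mathbb E[US]\,M_\lambda/A_\lambda .$$
It remains to show that $L(U)>0$ and $\mathbb E[US]\le0$.

Let $\chi=s\,\mathbb EH$, the average of $y\phi(y)$ over $(0,\tau)$. Then
$$\chi\le\phi_0-\phi(1)<0.157<Q(1)\le Q(\tau).$$
As $\phi$ decreases on $(0,\tau)$, we also have
$$\mathbb E[S-\mathrm{clip}(sX)]\ge\frac1{2K}\,\mathbb P(0<X<\tau)\ge\frac\chi K .$$
Since $\mathbb E\,\mathrm{clip}(sX)=\chi+Q(\tau)$, it follows that $\mathbb ES\ge(2+1/K)\chi$. That is, $s\gamma\le K/(2K+1)<\frac12$.

On a cell $x_k<sX<x_{k+1}$ with $1\le k<K$, we get $sU\ge x_k-s\gamma x_{k+1}>0$. Hence $L(U)>0$. On the first cell, which has length $\tau/K\le1/K$ in the variable $X$,
$$\mathbb E[sX\mid0<sX<x_1]\ge\frac1{2K}e^{-1/(2K^2)}\ge\frac1{2K+1}\ge s\gamma x_1 .$$
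So $U$ has nonnegative mean on every cell. Finally, $U=0$ for $X\le0$, while $1-S$ is a nonnegative constant on each cell and vanishes for $X\ge\tau$. Therefore $\mathbb E[US]=-\mathbb E[U(1-S)]\le0$. ∎

**Proof of Lemma 5.** Write $S=S_s$, $H=H_s$, $\hat S=\tau S$ and $\delta=\tau/K$. In $L^2$ we have $\hat S\to X_+$ and $H\to\psi_+X_+-\psi_-(-X)_+$. Using $\phi_0^2=1/(2\pi)$, we obtain
$$\hat c:=\frac{\langle H,\hat S\rangle_\lambda}{\|\hat S\|^2_\lambda}\to\psi_+-\nu\psi_->0,\qquad \hat d:=(\lambda-1)\,\mathbb E[H-\hat c\hat S]\to-\pi\nu\phi_0\psi_- .$$
In particular $P_\lambda>0$ eventually, and then $\Gamma_\lambda=L(H-\hat c\hat S+\hat d)$. By the choice of $\hat c$, also $\mathbb E[(H-\hat c\hat S+\hat d)S]=0$. With $D(F)=\mathbb E[FS]-L(F)$, this gives
$$\Gamma_\lambda=-D(H)+\hat c\,D(\hat S)-\hat d\,D(1). \tag{14}$$

Let $\xi(y)=\lceil y/\delta\rceil-y/\delta$, so that $\hat S=y+\delta\xi$ on $(0,\tau]$. For $F$ of locally bounded variation, let $\Psi(y)=y\phi(y)F(y+)$. Integration by parts on each cell gives
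$$\int_0^\tau\Psi\,dy-\delta\sum_{k=0}^{K-1}\Psi(k\delta)=\delta\int_{(0,\tau]}\xi\,d\Psi .$$
Consequently,
$$KD(F)=\int_0^\tau\xi F\phi\,dy+\int_{(0,\tau]}\xi\,d\Psi+K\int_\tau^\infty F\phi\,dy. \tag{15}$$
The function $\xi$ is bounded, has period $\delta\to0$, and has mean $\frac12$. Hence $\int\xi G\to\frac12\int G$ for integrable $G$. We apply (15) three times.

*For $F=1$,* since $\int_0^\infty(y\phi)'\,dy=0$,
$$KD(1)=\tfrac14+KQ(\tau)+o(1).$$

*For $F=H$,* the first integral tends to $\psi_+\phi_0/2$. In the second,
$$d\Psi=\psi(sy)\,(y^2\phi)'\,dy+y^2\phi\;d[\psi(sy)].$$
The first part contributes $\frac12\psi_+\int_0^\infty(y^2\phi)'\,dy+o(1)=o(1)$. The second contributes at most $\int_{(0,\infty)}(x/s)^2\phi(x/s)\,|d\psi|(x)$ in absolute value, which tends to zero by dominated convergence. Thus
$$KD(H)=\tfrac12\psi_+\phi_0+K\int_\tau^\infty y\,\psi(sy)\,\phi(y)\,dy+o(1).$$
The tail term is zero for the clipped ReLU and is $O(Ke^{-\tau^2/2})$ in general.

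*For $\hat S$,* write $\hat S=\min\{y_+,\tau\}+\delta\xi1_{(0,\tau]}$. By (15), the first summand contributes $\frac12\phi_0+K\tau Q(\tau)+o(1)$ to $KD(\hat S)$. Since $\xi(k\delta+)=1$, the definition of $D$ shows that the second contributes
$$\int_0^\tau\xi\,(y+\delta\xi)\,\phi\,dy-\delta\sum_{k=1}^{K-1}k\delta\,\phi(k\delta)\ \to\ \tfrac12\phi_0-\phi_0 .$$
Hence $KD(\hat S)=K\tau Q(\tau)+o(1)$.

Substitute these three estimates into (14) and use $\tau Q(\tau)\sim\phi_0e^{-\tau^2/2}$. This gives (b). It also gives (a), where $\hat c\to1$ and $\hat d\to0$. ∎

**Proof of Theorem 1.** The number $P_\lambda$ is affine in $\lambda$, and $P_1=\mathbb E[H_sS_s]>0$. By assumption, either $\Lambda=\{1\}$ or $\Lambda=\{0,m\}$. So $P_\lambda>0$ for some $\lambda\in\Lambda$.

For this $\lambda$, initialize at $w^0=w^*$ and $v^0=v^*-h\Pi_\lambda v^*$. By (2), the initial loss is $\frac12p_\lambda A_\lambda h^2$. Choose $h>0$ to make it equal to $\varepsilon$.

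Both $\theta$ and $\zeta$ stay zero, so (8) has no error terms. Its coefficients are bounded. Hence, for $\eta t\le t_0\le1$ and small $h$, the vector $(u^t,d^t)$ stays within $Ct_0h$ of its initial value. Fix $t_0$ sufficiently small. During this period (8) gives
$$s(d^{t+1}-d^t)\ge\tfrac12\eta\,p_\lambda P_\lambda h .$$
For all small $\eta$ we therefore have $d^t\ge ch$ at $t=\lfloor t_0/\eta\rfloor$.

At this step $\beta_\lambda S_r-S_s$ vanishes on $\{X\le0\}$. It is at least $1/(2K)$ on $\{x_1/r<X\le x_1/s\}$, an event of probability at least $cd^t$. Its variance is thus at least $cd^t$, and (2) gives $f\ge ch\ge c\sqrt\varepsilon$. ∎

**Proof of Theorem 2.** The functions $A_\lambda$ and $\hat\beta_\lambda$ are continuous and positive on the compact interval $[s,\infty]$. Fix $\underline\beta>0$ smaller than all values of $\hat\beta_\lambda$ there, and let
$$\bar\beta_\lambda(\rho)=\max_{\rho\le r\le\infty}\hat\beta_\lambda(r).$$
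For fixed $v$ and $\theta$, the quantity $g_1$ depends on $r$ only through
$$P_\lambda(r)=\frac1K\sum_{k=0}^{K-1}\big[\phi(x_k/r)+(\lambda-1)\phi_0Q(x_k/r)\big],$$
which is bounded and Lipschitz on $[s,\infty)$.

*A trapping region.* Fix a finite $\rho>s$. By Lemma 3, there is $\kappa\in(0,1)$ with $(\bar\beta_\lambda(\rho)+\kappa)P_\lambda(\rho)<R_\lambda-\kappa$ for all $\lambda\in\Lambda$. Let $\Omega_\rho$ be the open set where $r>\rho$ and
$$\underline\beta<\beta_\lambda<\bar\beta_\lambda(\rho)+\kappa\quad(\lambda\in\Lambda),\qquad\theta<\varepsilon,\qquad\|\zeta\|<\varepsilon. \tag{16}$$
By Lemma 6 and (4), we can choose $\varepsilon=\varepsilon(\rho)<1$ so that:

- for $r\ge\rho$ and $\theta<\varepsilon$, the ratio $B_\lambda(r,\theta)/A_\lambda(r)$ lies in the interval allowed for $\beta_\lambda$;
- under (16), the value of $g_1$ at $r=\rho$ is at most $-c_\rho$, for some $c_\rho>0$.

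On all these regions, $|g_1|$ and its Lipschitz constant in $r$ are bounded independently of $\rho$. Also $c\theta\le g_2\le C\theta$ by (5), since the expectation in the term $k=0$ equals $\frac12$ for $\theta>0$. We can therefore choose $\eta_0$, independent of $\rho$, such that for $\eta\le\eta_0$ we have $\eta A_\lambda(r)\le1$ and $\eta|g_1|\le s/2$, the map $r\mapsto r-\eta g_1$ is increasing, and (6) applies.

Then $\Omega_\rho$ is invariant. Indeed, by (3), $\beta_\lambda^+$ is a convex combination of $\beta_\lambda$ and $B_\lambda(r,\theta)/A_\lambda(r)$. Neither $\theta$ nor $\|\zeta\|$ increases. Finally,
$$r^+\ge r-\eta g_1\ge\rho+\eta c_\rho .$$
Set $\Omega=\bigcup_{\rho>s}\Omega_\rho$. Since $\hat\beta_\lambda(\rho)\to1$ as $\rho\to s$, the teacher lies in the closure of $\Omega$.

*Divergence.* Consider a trajectory in $\Omega_\rho$. By (3), $\zeta^t\to0$. By (6), $r^t\le r^0+C\eta t$ and $\theta^{t+1}\le(1-c\eta/r^t)\theta^t$. Since $\sum_t1/r^t=\infty$, we get $\theta^t\to0$.

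Suppose that $\rho'=\liminf r^t$ is finite. Then $\rho'\ge\rho>s$, and (3) gives $\limsup\beta^t_\lambda\le\bar\beta_\lambda(\rho')$. So for large $t$, (16) holds with the parameters belonging to $\rho'$. Moreover $\min\{r^t,\rho'\}\to\rho'$. Monotonicity of $r\mapsto r-\eta g_1$ and the Lipschitz bound now give, for large $t$,
$$r^{t+1}\ge\min\{r^t,\rho'\}+\tfrac12\eta\,c_{\rho'} .$$
This contradicts the definition of $\rho'$. Hence $r^t\to\infty$.

*The limit.* Let $a=\mathbb ES_s$. We have $A_\lambda(\infty)=(1+\lambda)/4$ and $B_\lambda(\infty)=(1+\lambda)a/2$. Thus
$$\beta_\lambda^t\to2a=\mathbb E[S_s\mid X>0].$$
The function $2aS_\infty-S_s$ has mean zero and second moment $\frac12\mathrm{Var}(S_s\mid X>0)$. So (2) gives the stated limit.

A binary student corresponds to $r=\infty$. Its least loss at angle $\theta$ is
$$\frac12\sum_{\lambda\in\Lambda}p_\lambda\Big(\|S_s\|_\lambda^2-\frac{B_\lambda(\infty,\theta)^2}{A_\lambda(\infty)}\Big).$$
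Since $0\le\mathbb E[S_\infty\sigma(sY)]\le a$, we have $|B_\lambda(\infty,\theta)|\le(1+\lambda)a/2$, with equality at $\theta=0$. The limit is therefore the optimal one-bit loss. ∎

**Proof of Theorem 3.** The clipped ReLU STE is continuous at $x_1,\dots,x_{K-1}$. Part 1 follows from Lemma 4 and Proposition 1(a).

For part 2, by Proposition 1 it suffices to show for $\lambda\in\{0,m\}$ that $\Gamma_\lambda>0$ in the first range, and that $\Gamma_\lambda<0<P_\lambda$ in the second. Suppose this fails along a sequence with $K\to\infty$. By Lemma 4 and passage to a subsequence, we may assume that $\tau$ converges in $[1,\infty]$.

If the limit is finite, the sequence eventually lies in the first range. Let $s$ denote the limiting norm. Then $H_s\to W_s/s$ and $S_s\to\bar S_s$ in $L^2$, and the sums $L(\cdot)$ are Riemann sums for $\mathbb E[W_s\,\cdot\,]$. Using Lemma 7(b) for the sign of $P_\lambda$, we get
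$$\Gamma_\lambda\to\frac1s\Big(\|W_s\|_\lambda^2-\frac{\langle W_s,\bar S_s\rangle_\lambda^2}{\|\bar S_s\|_\lambda^2}\Big).$$
This is positive by the Cauchy–Schwarz inequality, since $W_s$ is not an affine function of $\bar S_s$. We have a contradiction.

If $\tau\to\infty$, then $\tau/K\to0$ in both ranges. We have $Ke^{-\tau^2/2}\ge\frac12e^{\varepsilon/2}$ in the first range and $Ke^{-\tau^2/2}\le\frac12e^{-\varepsilon/2}$ in the second. Lemma 5(a) gives the required signs, again a contradiction. ∎

**Proof of Theorem 4.** For part 1, each of the three alternatives ensures that $\nu\psi_-\le0$ for all $\lambda\in\Lambda$. Along any sequence with $K\to\infty$ and $3\ln K\le\tau^2\le K$, Lemma 5(b) gives $\Gamma_\lambda<0<P_\lambda$ eventually. These inequalities therefore hold throughout the window for all large $K$, and Proposition 1(b) applies.

For part 2, $\psi$ equals one near every threshold. Hence it is continuous there, and $L(H_s)\ge L(1)/(Ks)$. For $\lambda\in\{0,m\}$,
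$$|P_\lambda|\le(m+1)\,\mathbb E|H_s|,\qquad M_\lambda\le(m+1)L(1),\qquad A_\lambda\ge\frac1{4K^2}.$$
Since $|y|\phi(y)\le1$, we also have, for every $s$,
$$s\,\mathbb E|H_s|=\int|x/s|\,\phi(x/s)\,\psi(x)\,dx\le2Kh .$$
It follows that
$$\Gamma_\lambda\ge\frac{L(1)}s\Big[\frac1K-2Kh\,\big(m+4K^2(m+1)^2\big)\Big].$$
The bracket does not depend on the teacher and is positive for small $h$. Proposition 1(a) completes the proof. ∎
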